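\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\asym}{\operatorname{asym}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\e}{{\boldsymbol e}}
\newcommand{\f}{{\boldsymbol f}}
\newcommand{\g}{{\boldsymbol g}}
\newcommand{\w}{{\boldsymbol w}}
\newcommand{\x}{{\boldsymbol x}}
\newcommand{\y}{{\boldsymbol y}}
\newcommand{\z}{{\boldsymbol z}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\bxi}{{\boldsymbol\xi}}

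\title[Hardness of the symmetric inverse Laplacian problem]{On the hardness of the symmetric inverse Laplacian eigenvalue problem for bipartite networks of small degree, and its application to synchronization of chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{65F18, 15A18, 05C50, 68Q17}
\keywords{Inverse eigenvalue problem, bipartite network, NP-hardness, synchronization}

\begin{document}

\begin{abstract}
Any values $\lambda_1=0<\lambda_2<\cdots<\lambda_N$ are the eigenvalues of a weighted Laplacian on any given connected graph with $N$ vertices, if the weights need not be symmetric. We prove that deciding whether symmetric weights exist is NP-hard, under Turing reductions, on every efficiently constructible family of connected bipartite graphs of bounded degree, and even of degree at most $N^{1/3-c}$. This includes chains, bounded degree trees, and square and cubic lattices. On these families, the least asymmetry needed is also NP-hard to approximate within a factor $2^{N^C}$, for any fixed $C$. For chains, we further show that a criterion by polynomial inequalities must have exponential total degree, that it is NP-hard to decide whether symmetric weights can give a negative Master Stability Function (the agent being part of the input), and that the inverse problem stays NP-hard for integer data of polynomial size and relative accuracy $N^{-c}$.
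\end{abstract}
\maketitle

\noindent{\bf Notation.}
Graphs are finite, simple and connected, with $N$ vertices and largest degree $\Delta$. A chain is a path graph. Vectors are in boldface, the $\e_k$ are the coordinate vectors, and $\|\cdot\|$ is the $2$-norm. Constants in $O(\cdot)$ are absolute.

\section{Two questions about symmetric weights}

Dieci, Elia and Pugliese \cite{DEP} showed that any values $\lambda_1=0<\lambda_2<\cdots<\lambda_N$ are the eigenvalues of a tridiagonal Laplacian, and they used this freedom to synchronize chains of identical agents. Their Laplacian is usually not symmetric. They determined when it can be for $N=3$, and gave a necessary condition for general $N$. Two questions remain, and both make sense for any topology. The first is: ``\emph{Which lists can be realized, on a given graph, with symmetric weights?}'' The second is: ``\emph{When symmetry must be given up, how different must the two weights on an edge be?}''

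Unless $\mathrm P=\mathrm{NP}$, neither question can be answered in polynomial time, and no choice of a bipartite topology of small degree helps. Our main result, Theorem \ref{Main}, concerns any family of bipartite graphs in which one can efficiently construct members with $N/\Delta^3$ large. On such a family it is NP-hard, under Turing reductions, to distinguish lists that have a symmetric realization from lists that force a ratio above $2^{N^C}$ between the two weights of some edge. The lists in this theorem have polynomially many digits. For chains, the setting of \cite{DEP}, we prove three more facts.
\begin{itemize}
\item With no complexity assumption, any description of the symmetric spectra by polynomial inequalities has degrees adding up to at least $2^{N-8}$ (Theorem \ref{Degree}).
\item Deciding whether symmetric weights can give a negative Master Stability Function (MSF) is NP-hard, when the agent is part of the input (Theorem \ref{Sync}).
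\item The inverse problem is NP-hard also for integers of polynomial size, and with relative errors $N^{-c}$ allowed, for any fixed $c>0$ (Theorem \ref{Strong}).
\end{itemize}

The first question was posed for general graphs by Fallat, Gupta and Lin \cite{FGL}. They solve it for stars, by $N-2$ explicit inequalities, and for complete graphs, where every list is realizable (see also \cite{CdV}), and they leave it open for paths. Graphs with four vertices are studied in \cite{CFGL,EJT}. Hardness results are known for feedback design and pole placement \cite{BT,Fu}, where the combinatorial problem can be written into the system matrices, and for the real nonnegative inverse eigenvalue problem \cite{BC}, where no graph is prescribed. Our difficulty is that we do not get to choose the graph, so that the whole reduction has to be written into the eigenvalues.

The paper is organized as follows. The rest of this section collects background material. Section \ref{Spectra} turns the inverse problem, for certain lists, into a problem about distances in a spanning tree. Section \ref{Hard} shows that the latter is hard on any graphs of small degree, and proves the main result. Sections \ref{Chains} and \ref{Accuracy} deal with chains, and Section \ref{Concl} has our conclusions.

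\subsection{Linear algebra background}

\begin{defn}
A \emph{Laplacian on $G$} is a matrix $L\in\R^{N\times N}$ with zero row sums such that, for $u\ne v$, $L_{uv}<0$ if $uv$ is an edge of $G$ and $L_{uv}=0$ otherwise. The \emph{strength} of the edge $e=uv$ is $\sigma_e=|L_{uv}|+|L_{vu}|$. The \emph{asymmetry} $\asym(L)$ is the largest ratio $L_{uv}/L_{vu}$ over ordered pairs of adjacent vertices.
\end{defn}

Thus $L$ is symmetric exactly when $\asym(L)=1$. The Laplacians on a chain are the network tridiagonal matrices of \cite{DEP}.

\begin{rem}\label{Always}
Every list $0<\lambda_2<\cdots<\lambda_N$ is realized by some Laplacian on $G$. As in \cite{NM}, orient a spanning tree toward a root. Giving its arcs the weights $\lambda_j$ produces a permuted triangular matrix with the right spectrum. Now give all other arcs a small weight, and correct the tree weights by the implicit function theorem.
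\end{rem}

We use three classical results.
\begin{enumerate}[(A)]
\item \emph{Matrix forest theorem} \cite{Chaiken}. The $r$-th elementary symmetric function of the eigenvalues of a Laplacian $L$ is the sum of the weights of the rooted spanning forests with $r$ arcs. Here each non-root vertex $u$ has one arc $u\to v$, there are no cycles, and the weight is the product of the $|L_{uv}|$ over the arcs.
\item \emph{Ostrowski's theorem} \cite[Theorem 4.5.9]{HJ}. If $A$ is symmetric and $X$ is invertible, the $j$-th eigenvalue of $X^TAX$ is that of $A$ times a number between the extreme eigenvalues of $X^TX$.
\item \emph{Poincar\'e--Miranda theorem}. A continuous map from a box of $\R^n$ to $\R^n$ has a zero if, for each $i$, its $i$-th component is $\le0$ on the lower $i$-th face and $\ge0$ on the upper one.
\end{enumerate}

Our main source of hardness is {\sc 3-Partition}. One is given integers $B$ and $a_1,\dots,a_{3m}$, with $B/4<a_i<B/2$ and $\sum a_i=mB$, and asks whether the $a_i$ split into triples of sum $B$. This is NP-complete even when $B$ is bounded by a polynomial in $m$ \cite[SP15]{GJ}. We can take $m\ge3$ and $B$ even.

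\subsection{Networks and the MSF}
Consider the network $\dot\x_i=\f(\x_i)-\sum_jL_{ij}E\x_j$, and a periodic orbit $\x(t)$ of the single agent. The MSF \cite{PC} at $\eta$ is the largest real part of a Floquet exponent of
\begin{equation}\label{Var}
\dot\z=\bigl(D\f(\x(t))-\eta E\bigr)\z .
\end{equation}
We say that $L$ \emph{gives a negative MSF} if this number is negative at $\eta=\lambda_2,\dots,\lambda_N$. The synchronous orbit is then stable against transversal perturbations.

\section{From spectra to distances in a spanning tree}\label{Spectra}

On a bipartite graph the largest Laplacian eigenvalue is simple, by the Perron--Frobenius theorem \cite[Proposition 3.2]{FGL}. We are going to quantify this. A tight cluster at the top of the spectrum requires strong edges that are well insulated from one another, and the small eigenvalues fix the supply of insulating edges.

\begin{defn}\label{Sep}
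A \emph{separation problem} on $G$ is given by integers $M\ge2$, $T\ge1$, and integer \emph{lengths} $a_1,\dots,a_k\ge0$. A \emph{solution} consists of a spanning tree, $M$ of its edges, called \emph{terminals}, and an assignment of $a_1,\dots,a_k$ to $k$ other edges of the tree, one each. All remaining edges, terminals included, have length $0$. We require that the tree path joining any two terminals have length at least $T$.
\end{defn}

If $k+M>N-1$ there is no solution. Otherwise, we add zero lengths until $k+M=N-1$. For an integer $R\ge1$, set
\[
Q=(4RN)^N,\qquad K=Q^{4N},\qquad b_i=N^2a_i+i,\qquad U=N^2T,\qquad h=K^{1-2U}.
\]
The $b_i$ are distinct and positive. A sum of $b_i$'s is at least $U$ exactly when the corresponding sum of $a_i$'s is at least $T$. To the problem we associate the list of $N$ distinct numbers
\begin{equation}\label{List}
0,\qquad K^{-2b_i}\quad(i=1,\dots,k),\qquad 1+jh\quad(j=1,\dots,M).
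\end{equation}

\begin{thm}\label{Equiv}
Let $G$ be bipartite, with $N\ge4$.
\begin{enumerate}[(i)]
\item If the separation problem has a solution, then \eqref{List} is the spectrum of a symmetric Laplacian on $G$.
\item Let $L$ be a Laplacian on $G$ with real eigenvalues and $\asym(L)\le R$. Suppose that its $k$ smallest positive eigenvalues agree with the $K^{-2b_i}$ within a factor $2$, and that its $M$ largest lie in $[1,1+Nh]$. Then the separation problem has a solution.
\end{enumerate}
\end{thm}

Both parts use the next lemma. Reading the orders of magnitude of eigenvalues from optimal forests is an idea of Wentzell, see \cite[Chapter 6]{FW}.

\begin{lemma}\label{Scales}
Let $L$ be a Laplacian on $G$ with real eigenvalues and $\asym(L)\le R$, and let $\cT$ be a spanning tree of maximum strength. Then, for $r=1,\dots,N-1$, the $r$-th largest eigenvalue of $L$ and the $r$-th largest strength in $\cT$ agree within a factor $Q$.
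\end{lemma}

\begin{proof}
Let $s_r$ be the product of the $r$ largest strengths in $\cT$, and $l_r$ the product of the $r$ largest eigenvalues, which are nonnegative. By the greedy property of $\cT$, no rooted forest with $r$ arcs has weight above $s_r$. There are at most $N^N$ such forests, and one of them has weight at least $(2R)^{-r}s_r$. The $r$-th elementary symmetric function lies in $[l_r,2^Nl_r]$. So (A) gives $(4R)^{-N}\le l_r/s_r\le N^N$. Divide the estimates for $r$ and $r-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Equiv}]
{\bf Proof of point (i).}
Let $\cT$ be the tree of a solution. Its terminals share no vertices, since $T\ge1$. A symmetric Laplacian has the form $\sum_e\sigma_e\g_e\g_e^T$, with $\g_{uv}=(\e_u-\e_v)/\sqrt2$. We let the strength of the edge that carries $a_i$ vary in
\begin{equation}\label{Box}
K^{-2b_i}/Q\le\sigma_i\le QK^{-2b_i}.
\end{equation}
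These intervals are disjoint. Let $W$ be the contribution of these $k$ edges, so that $\|W\|\le1/K$. The vectors $\g_1,\dots,\g_M$ of the terminals are orthonormal. Call $\tau_j$ their strengths, $\Pi$ the orthogonal projector on the complement of their span, and $L_\cT=W+\sum_j\tau_j\g_j\g_j^T$.

The compression of $L_\cT-I$ to the range of $\Pi$ is negative definite. Its Schur complement is
\[
Z=\diag(\tau_j-1)+Y,\qquad Y_{lj}=\sum_{s\ge0}\g_l^TW(\Pi W)^s\g_j .
\]
Note that $Y$ does not depend on the $\tau_j$. We introduce parameters $\xi_j$ with $|\xi_j-jh|\le h/3$, and set $\tau_j=1+\xi_j-Y_{jj}$. Then $Z_{jj}=\xi_j$ and $\tau_j\ge1/2$.

To bound $Y_{lj}$ for $l\ne j$, we use a diagonal scaling in the manner of \cite{CT}. Let $D$ be diagonal, with $D_{vv}$ the product of $(N\sigma_i)^{-1}$ over the non-terminal edges on the tree path from terminal $j$ to $v$. It is constant on each terminal, so it commutes with $\Pi$. All entries of $DWD^{-1}$ are at most $1/(2N)$ in modulus, so $\|DWD^{-1}\|\le1/2$. Summing the series, and taking the product along the path between the two terminals, we get
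\[
|Y_{lj}|\le\prod(N\sigma_i)\le(NQ)^NK^{-2U}\le\frac{h}{100N}.
\]
Hence the $j$-th eigenvalue of $Z$ is within $h/100$ of $\xi_j$, and in particular it is positive. The congruence that block diagonalizes $L_\cT-I$ is within $2/K$ of the identity. By (B), the $M$ largest eigenvalues of $L_\cT$ are within $h/50$ of the numbers $1+\xi_j$.

Finally, give all edges outside $\cT$ one fixed positive strength. Take it below all intervals \eqref{Box}, and so small that these edges contribute a matrix of norm at most $h/100$. We obtain a symmetric Laplacian $L$ on $G$, continuous in the $N-1$ parameters $\sigma_i,\xi_j$, for which $\cT$ has maximum strength.

Subtract \eqref{List} from the eigenvalues of $L$, matching them by rank. By Lemma \ref{Scales}, the difference that corresponds to $K^{-2b_i}$ is $\le0$ at the left end of \eqref{Box} and $\ge0$ at the right end. The difference that corresponds to $1+jh$ is negative at $\xi_j=jh-h/3$ and positive at $\xi_j=jh+h/3$. By (C), all differences vanish at some point of the box.

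\smallskip\noindent{\bf Proof of point (ii).}
Let $\cT$ be a spanning tree of maximum strength, and take its $M$ strongest edges as terminals. By Lemma \ref{Scales} they have strength at least $1/Q$, and the other tree edges can be numbered so that
\[
K^{-2b_i}/(2Q)\le\sigma_i\le2QK^{-2b_i}.
\]
Assign $a_i$ to the $i$-th of them. Fix two terminals, and let $d$ be the sum of the $b_i$ on the tree path that joins them. We must show that $d\ge U$.

Since $G$ is bipartite, $L$ is similar, through a diagonal matrix of signs, to $S=(|L_{uv}|)$. Let $\rho=\lambda_N\in[1,2]$ and $\x>0$ be the Perron root and vector of $S$. The matrix with entries $P_{uv}=S_{uv}x_v/(\rho x_u)$ is stochastic, so $I-P$ is again a Laplacian on $G$. Its eigenvalues $1-\lambda_j/\rho$ lie in $[0,1]$, and $M$ of them are at most $Nh$. By (A),
\begin{equation}\label{Few}
\text{every rooted forest of $I-P$ with fewer than $M$ roots has weight at most } 2^NNh .
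\end{equation}
We now construct such a forest.

For each vertex $u$ choose $s(u)$, possibly equal to $u$, with $P_{u,s(u)}\ge1/N$. Along a cycle of the map $s$ the factors $x_v/x_u$ cancel, so the product of the $S_{u,s(u)}$ is at least $N^{-N}$. Also, $S_{u,s(u)}\le S_{uu}\le\rho\le2$. Hence $S_{uu}\ge(2N)^{-N}$ at each vertex of the cycle. On the other hand, if $u$ is not on a terminal, the maximality of $\cT$ shows that all edges of $G$ at $u$ have strength at most $2Q/K^2$, and then $S_{uu}<(2N)^{-N}$. So the cycles of $s$ only contain vertices of terminals.

Let $F\subset\cT$ be the union of all terminals and of our path. It has at most $M-1$ components. For each edge $e=uv$ we have
\[
P_{uv}P_{vu}=S_{uv}S_{vu}/\rho^2\ge(\sigma_e/4R)^2 .
\]
Thus both arcs of a terminal have weight at least $(4RQ)^{-2}\ge Q^{-3}$. Moreover, if the path has $r$ edges, one of its two orientations has weight at least $Q^{-3r}K^{-2d}$. Root the component of the path at the end point of this orientation, and root the other components of $F$ anywhere. Give every vertex $u$ outside $F$ the arc $u\to s(u)$. These arcs create no cycle.

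The resulting forest has fewer than $M$ roots, and weight at least $Q^{-3N}K^{-2d}$. By \eqref{Few},
\[
K^{-2d}\le Q^{3N}2^NN\,K^{1-2U}<K^{2-2U}.
\]
Since $d$ is an integer, $d\ge U$.
\end{proof}

\section{Hardness on a prescribed topology}\label{Hard}

\begin{defn}
A family $\cG$ of connected bipartite graphs is \emph{admissible} if there is an algorithm that, given $m$, produces in time polynomial in $m$ a member of $\cG$ with $N\ge m\Delta^3$.
\end{defn}

Chains, even rings, ladders, square and cubic lattices, hypercubes and complete binary trees are admissible. So is any bipartite family with $\Delta\le N^{1/3-c}$, $c>0$, that is \emph{efficiently constructible}, in the sense that a member with at least $m$ vertices can be produced in time polynomial in $m$.

\begin{thm}\label{Main}
Fix an admissible family $\cG$ and an integer $C\ge1$. Given $G\in\cG$ and rational numbers $0=\lambda_1<\lambda_2<\cdots<\lambda_N$, it is NP-hard, under polynomial time Turing reductions, to distinguish between these two cases:
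\begin{enumerate}[(a)]
\item some symmetric Laplacian on $G$ has these eigenvalues;
\item every Laplacian on $G$ with these eigenvalues has $\asym(L)>2^{N^C}$.
\end{enumerate}
\end{thm}

The proof is in Section \ref{ProofMain}. Terminals are cheapest to separate when they sit at the ends of long branches, so we first need to count such branches.

\subsection{Branches, stems and arms}
Delete an edge, the \emph{cut edge}, from a tree $\cT$. Each of the two components is a \emph{branch}, rooted at its end of the cut edge. It is a \emph{$j$-branch} if it contains a path of $j$ edges starting at the root. For $j\ge1$, let $\ell_j(\cT)$ be the largest number of disjoint $j$-branches, and let $\ell_j(G)$ be the maximum of $\ell_j(\cT)$ over the spanning trees. By convention, $\ell_0=N$. In a $j$-branch, the cut edge and the path together have $j+1$ edges. To \emph{load} the branch with $j$ lengths means to put them on the first $j$ of these edges, and to make the last one a terminal.

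Let $\cT^{(j)}$ be the tree left after removing all leaves $j$ times. A vertex belongs to it exactly when two edge-disjoint paths of $j$ edges start there. We will have $j\le3$ and $N\ge2^{15}\Delta^3$. Each removal then divides the number of vertices by at most $\Delta$, so $\cT^{(j)}$ has at least three vertices, and
\begin{equation}\label{Leaves}
\ell_j(\cT)=\text{number of leaves of }\cT^{(j)},\qquad j=1,2,3.
\end{equation}
Indeed, these leaves are the roots of disjoint $j$-branches. Conversely, given two or more disjoint $j$-branches, their roots lie in $\cT^{(j)}$, so each of the branches contains a leaf of $\cT^{(j)}$.

Consider now a solution of a separation problem with $M\ge3$, and let $\cS$ be the smallest subtree containing the terminals. If a terminal ends at a leaf of $\cS$, walk away from it, starting at its other end, until you are at a vertex of degree at least $3$ in $\cS$ or at another terminal. The edges traversed form its \emph{stem}. All other terminals have an empty stem. Since $M\ge3$, different stems share no edge.

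\begin{lemma}\label{Stems}
In a solution with $M\ge3$, at most $\ell_j(G)$ terminals have a stem of $j$ or more edges. Moreover, if $p_t$ is the length of the stem of the terminal $t$, then
\begin{equation}\label{Pack}
\sum_i a_i\ \ge\ \sum_t\bigl(T-\min(p_t,T/2)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Cutting the $j$-th edge of each such stem gives disjoint $j$-branches. For \eqref{Pack}, view each edge as a segment of its assigned length. We attach to each terminal one or two segments, its \emph{arms}, each of which starts at a vertex.

If $p_t\ge T/2$, there is one arm, the initial part of the stem of length $T/2$. If $p_t<T/2$, the stem does not reach another terminal. So two edge-disjoint paths lead on to other terminals, either from the end of the stem or from the two ends of $t$. The arms are their initial parts of length $T/2-p_t$, and in this case we count the stem as well.

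The segments counted for $t$ have total length $T-\min(p_t,T/2)$ and lie within distance $T/2$ of $t$. Hence they do not overlap with those of another terminal.
\end{proof}

\subsection{Two encodings}
The first encoding applies when there are many long branches.

\begin{lemma}\label{Star}
Consider a separation problem with $M\ge3$, $T=2B$, and lengths adding up to $MB$. In any solution, every stem has length $B$. Conversely, if the lengths split into $M$ groups of $j$ elements with sum $B$, and $\ell_j(G)\ge M$, then there is a solution.
\end{lemma}

\begin{proof}
By \eqref{Pack} all stems have length at least $B$, and since they are disjoint, exactly $B$. For the converse, load $M$ disjoint $j$-branches with the groups.
\end{proof}

In particular, for $M\ge3$, the problem with $jM$ unit lengths and $T=2j$ has a solution if and only if $\ell_j(G)\ge M$. The second encoding applies when $(j+1)$-branches are much rarer than $j$-branches. It uses up all the rare ones, and puts the instance along a path.

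\begin{lemma}\label{Comb}
Let $B,a_1,\dots,a_{3m}$ be an instance of {\sc 3-Partition}. Let $N\ge2^{15}\Delta^3$, $j\in\{0,1,2\}$, $\ell=\ell_{j+1}(G)$, and suppose that $\ell_j(G)\ge32m\Delta\ell$. Set
\[
f=B/2,\qquad g=(\ell+2m+3)f,\qquad M=\ell+m+1,\qquad T=2jg+2f .
\]
Take as lengths $a_1,\dots,a_{3m}$, together with $\ell+2$ copies of $f$ and $jM$ copies of $g$. This separation problem has a solution if and only if the $a_i$ split into triples of sum $B$.
\end{lemma}

\begin{proof}
{\bf From a solution to a partition.}
The total length is $jMg+\ell f+2(m+1)f$. At most $\ell$ terminals have a stem of more than $j$ edges, and each of them contributes at least $jg+f$ to the right side of \eqref{Pack}. Every other terminal has $p_t\le jg$, and contributes at least $jg+2f$. These contributions already add up to at least the total length, so equality holds throughout. Therefore the short stems consist of $j$ edges of length $g$, every arm has length $f$ or $jg+f$, and the arms cover all other edges of positive length.

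An arm that ends inside an edge must meet there the end of exactly one other arm, coming from the opposite side. Join such arms in pairs. We obtain paths made of whole edges, which contain each $a_i$ exactly once, and whose lengths are $f$ or $2f$ modulo $g$. All lengths other than the copies of $g$ add up to less than $g$. So the $a_i$ on any one path add up to $0$, $f$ or $2f$. The value $f$ is impossible, because $f/2<a_i<f$. Hence the $a_i$ fall into groups of sum $B$, and these are triples.

\smallskip\noindent{\bf Choice of a tree.}
For the converse, we first find a spanning tree $\cT$ with
\begin{equation}\label{Both}
\ell_{j+1}(\cT)=\ell,\qquad \ell_j(\cT)\ge16m\Delta\ell .
\end{equation}
Let $\cT_1$ attain $\ell_{j+1}(G)$. If $j=0$, take $\cT=\cT_1$. Otherwise, let $\cT_2$ attain $\ell_j(G)$. In each of the $\ell$ branches of $\cT_1$ given by \eqref{Leaves}, take a path of $j+1$ edges from the root. Let $X$ be the set of vertices of these paths, so that $|X|\le4\ell$. The other ends of the $\ell$ cut edges lie in a single component of $G-X$.

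Delete from $\cT_2$ the edges that meet $X$, and extend what is left to spanning trees of the components of $G-X$. Add the $\ell$ paths and their cut edges, and complete this forest to a spanning tree $\cT$. The cut edges still define $\ell$ disjoint $(j+1)$-branches. At most $4\Delta\ell$ edges of $\cT_2$ were exchanged, which affects at most $16\Delta\ell$ vertices. A branch of $\cT_2$ with no affected vertex is a branch of $\cT$. So $\ell_j(\cT)\ge\ell_j(G)-16\Delta\ell$, and \eqref{Both} follows.

\smallskip\noindent{\bf From a partition to a solution.}
Let $\cC=\cT^{(j+1)}$, which has $\ell$ leaves. Load the $(j+1)$-branch at each leaf with $j$ copies of $g$ and one of $f$.

If $j\ge1$, call a vertex of $\cC$ a \emph{site} if it is adjacent to a leaf of $\cT^{(j)}$, so that a $j$-branch disjoint from $\cC$ hangs from it. If $j=0$, all vertices of $\cC$ are sites. In both cases there are at least $\ell_j(\cT)/\Delta\ge16m\ell$ sites. The tree $\cC$ is a union of fewer than $2\ell$ paths whose inner vertices have degree $2$ in $\cC$. One of these paths contains at least $8m$ sites. Number them along the path, and select those numbered $3,7,\dots,4m+3$.

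If $j\ge1$, load a $j$-branch at each selected site with $j$ copies of $g$. If $j=0$, make the edge that follows each selected site a terminal. Put one triple on the three edges that precede each selected site, except the first. Put the last two copies of $f$ on the edge before the first selected site, and on the second edge after the last one. Any two terminals are now at distance at least $2jg+2f=T$.
\end{proof}

\subsection{Proof of Theorem \ref{Main}}\label{ProofMain}
Suppose that an oracle distinguishes (a) from (b), and take $R=2^{N^C}$. If the data of a separation problem are bounded by a polynomial in $N$, the list \eqref{List} has polynomially many digits and can be computed in polynomial time. By Theorem \ref{Equiv}, it falls under (a) if the problem has a solution, and under (b) if it has none. So the oracle decides all such separation problems.

Given an instance of {\sc 3-Partition}, construct $G\in\cG$ with $N\ge m(32m\Delta)^3$. The numbers $\ell_1(G),\ell_2(G),\ell_3(G)$ are at least $2$. By the observation after Lemma \ref{Star}, we find them with at most $3N$ queries.

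If $\ell_j(G)\ge32m\Delta\,\ell_{j+1}(G)$ for some $j\in\{0,1,2\}$, one more query decides the instance, by Lemma \ref{Comb}. If not, then $\ell_3(G)>N/(32m\Delta)^3\ge m$. In this case Lemma \ref{Star}, with $M=m$ and $j=3$, decides it with one query. \qed

\begin{rem}
Unless $\mathrm P=\mathrm{NP}$, neither bipartiteness nor the degree condition can simply be dropped, in view of the results of \cite{FGL} on complete graphs and on stars. Still, large degrees need not make the problem easy. Lemma \ref{Star} only requires $\ell_3(G)\ge m$, so the conclusion of Theorem \ref{Main} also holds for the complete bipartite graphs $K_{n,n}$.
\end{rem}

\section{Symmetric chains and the MSF}\label{Chains}

For $N=3$, the spectra of symmetric chains are described by one quadratic inequality \cite[Example 2.8]{DEP}. For $N=4$ the description involves a sextic \cite[Theorem A]{EJT}. The degrees must grow exponentially.

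\begin{thm}\label{Degree}
Let $N\ge8$. Suppose that the signs of finitely many real polynomials in $\lambda_2,\dots,\lambda_N$ determine whether a list $0<\lambda_2<\cdots<\lambda_N$ is the nonzero spectrum of a symmetric Laplacian on the chain. Then their degrees add up to at least $2^{N-8}$.
\end{thm}

\begin{proof}
Take $R=1$, $M=3$ and $k=N-4$. For an integer $s$ with $2^{k-1}<s\le2^k-2$, let
\[
a_i=2^{i+1}\quad(i<k),\qquad a_k=2s,\qquad T=2^k-2+s .
\]
The lengths add up to $2T$. On the chain, the problem has a solution exactly when they split into two groups of sum $T$, that is, when $T$ is a sum of some of $a_1,\dots,a_{k-1}$. These sums are the multiples of $4$ up to $2^{k+1}-4$. So there is a solution exactly when $s\equiv2\pmod4$.

The order of the entries of \eqref{List} does not depend on $s$, and each entry is a polynomial of degree at most $2$ in $t=K^{-2N^2s}$. By Theorem \ref{Equiv}, realizability differs at $s-1$ and at $s$, for each of the $2^{k-3}$ values $s\equiv2\pmod 4$. This gives $2^{k-3}$ disjoint closed intervals of $t$. Each contains a zero of one of the given polynomials that does not vanish identically along the curve. A polynomial of degree $d$ has at most $2d$ such zeros, and the claim follows.
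\end{proof}

When the MSF is negative on a single interval, \cite[Theorem 3.3]{DEP} tells whether symmetric weights can be used. For general agents, the situation is different.

\begin{thm}\label{Sync}
Fix an integer $C\ge1$. Let the input be $N$, in unary, a cubic vector field $\f$ with rational coefficients and an exponentially stable periodic orbit, and a rational matrix $E$. The dimension of the agent is part of the input. It is NP-hard to distinguish between these two cases:
\begin{enumerate}[(a)]
\item some symmetric Laplacian on the chain of $N$ agents gives a negative MSF;
\item some Laplacians on this chain give a negative MSF, but all of them have asymmetry above $2^{N^C}$.
\end{enumerate}
\end{thm}

\begin{proof}
On the chain with $N=4m+2$, the separation problem with $M=m+1$, $T=B$ and lengths $a_1,\dots,a_{3m}$ is {\sc 3-Partition} itself. Let $\mu_1<\cdots<\mu_{N-1}$ be the positive entries of \eqref{List}, for $R=2^{N^C}$, and set
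\[
\zeta=\tfrac14\min\Bigl\{h,\Bigl(\frac{\mu_1}{8RQ}\Bigr)^N\Bigr\},\qquad
\Omega=\bigcup_j(\mu_j-\zeta,\mu_j+\zeta).
\]
Suppose that $\asym(L)\le R$ and that the positive eigenvalues of $L$ lie in $\Omega$. The matrix $L$ is similar to a symmetric tridiagonal matrix $J$, and Lemma \ref{Scales} gives $|J_{i,i+1}|\ge\mu_1/(4RQ)$. A unit eigenvector $\y$ of $J$ for $\lambda_j$ satisfies
\[
|y_1y_N|\prod_{l\ne j}|\lambda_j-\lambda_l|=\prod_i|J_{i,i+1}| ,
\]
as one sees from the residue of the corner entry of the resolvent. All eigenvalues lie in $[0,2]$, so any two are at least $4\zeta$ apart. Hence each of the $N-1$ disjoint intervals of $\Omega$ contains exactly one, and Theorem \ref{Equiv}(ii) yields a partition. Conversely, a partition yields a symmetric $L$ with positive eigenvalues in $\Omega$. A possibly nonsymmetric one always exists, by Remark \ref{Always}.

It remains to build an agent whose MSF, for $\eta>0$, is negative exactly on $\Omega$. We take a direct sum of blocks. Let $\alpha_0=\inf\Omega$. The first block is the oscillator
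\[
\dot z=(1+i)z-(1-i\alpha_0/2)|z|^2z,\qquad z\in\mathbb C\simeq\R^2,
\]
with $E$ acting as multiplication by $i$. The unit circle is an exponentially stable periodic orbit. In the rotating frame, \eqref{Var} has the constant matrix $\smat{-2&\eta\\ \alpha_0-\eta&0}$. For $\eta>0$ this is stable exactly when $\eta>\alpha_0$.

For each gap $[\alpha,\beta]$ between consecutive intervals of $\Omega$, add a linear block with matrix $\smat{-1&-\alpha\\ \beta&0}$ and coupling $\smat{0&-1\\1&0}$. In \eqref{Var} it has trace $-1$ and determinant $(\eta-\alpha)(\eta-\beta)$, so it is stable exactly outside the gap. Last, add a scalar block with coefficient $-\sup\Omega$ and coupling $-1$. All linear blocks are stable at $\eta=0$, so the periodic orbit of the whole agent is exponentially stable.
\end{proof}

\section{Impact of limited accuracy}\label{Accuracy}

The lists \eqref{List} contain exponentially close numbers. For chains, a different reduction shows that the hardness does not depend on this.

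\begin{thm}\label{Strong}
There is a constant $A$ such that, for each fixed $c>0$, the following is NP-hard. Given integers $0<\lambda_2<\cdots<\lambda_N\le N^A$, distinguish between these two cases:
\begin{enumerate}[(a)]
\item they are the positive eigenvalues of a symmetric Laplacian on the chain;
\item no symmetric Laplacian $L$ on the chain has $|\lambda_j(L)-\lambda_j|\le N^{-c}\lambda_j$ for all $j$.
\end{enumerate}
\end{thm}

Let $L(\w)$ be the symmetric chain with weights $w_k=-L_{k,k+1}$, $k=1,\dots,n$. Its positive eigenvalues, in increasing order, form the vector $\bmu(\w)$. They are the eigenvalues of $W^{1/2}HW^{1/2}$, where $W=\diag(\w)$ and $H=\operatorname{tridiag}(-1,2,-1)$. By (B), the $j$-th smallest weight $w_{(j)}$ satisfies
\begin{equation}\label{Ostr}
\frac{4w_{(j)}}{(n+1)^2}\le\mu_j(\w)<4w_{(j)} .
\end{equation}
We need two lemmas. The first is a local form of the description of four-vertex chains in \cite[Section 5]{EJT}.

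\begin{lemma}\label{Four}
Near $(1,3,6)$ there is an analytic function
\[
d(x,y,z)=-9(x-1)+(y-3)+(z-6)+\text{higher order terms}
\]
such that $(x,y,z)=\bmu(\w)$ for some positive $\w\in\R^3$ if and only if $d\ge0$. On this set, $\w$ can be chosen continuously.
\end{lemma}

\begin{proof}
Put $s=w_1+w_3$, $b=w_2$, $d=(w_1-w_3)^2$. The elementary symmetric functions of $x,y,z$ must be
\[
e_1=2(s+b),\qquad e_2=s^2+3bs-d,\qquad e_3=b(s^2-d).
\]
Eliminating $s$ and $d$ gives $3b^3-\frac32e_1b^2+e_2b-e_3=0$. At $(1,3,6)$ this cubic is $3(b-2)(b^2-3b+3)$, with only one real root, which is simple. So $b,s,d$ are uniquely determined analytic functions nearby, with values $2,3,0$ at that point. Implicit differentiation gives $\nabla b=(2,-\frac23,\frac13)$, $\nabla s=(-\frac32,\frac76,\frac16)$ and $\nabla d=(-9,1,1)$. The weights $w_{1,3}=(s\pm\sqrt d)/2$ are real, and then positive, exactly when $d\ge0$.
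\end{proof}

\begin{lemma}\label{Slow}
Let $\w^*=(1,\dots,1,\frac12)\in\R^n$. There is an absolute $c_0>0$ such that $\bmu$ has a continuous right inverse, with values in $[\frac14,2]^n$, on the cube $\|\bnu-\bmu(\w^*)\|_\infty\le c_0n^{-20}$.
\end{lemma}

\begin{proof}
Write $\mu=2-2\cos\theta$ and $y_k(\mu)=\sin k\theta/\sin\theta$. This is a polynomial of degree $k-1$, bounded by $k$ on $[0,4]$. At $\w^*$ we have
\[
(H-\mu W^{-1})\y(\mu)=\chi(\mu)\e_n,\qquad\chi=y_{n+1}-\mu y_n ,
\]
so the $\mu_j$ are the zeros of $\chi$. Differentiating, and multiplying by $\y(\mu_j)^T$, gives $\chi'(\mu_j)y_n(\mu_j)=-\rho_j$, where $\rho_j=\sum_ky_k(\mu_j)^2/w_k\ge1$.

Since $y_k(4-\mu)=(-1)^{k-1}y_k(\mu)$, we have $\chi(4-\mu)=(-1)^n(\chi(\mu)+4y_n(\mu))$. Therefore $\omega(\mu)=\chi(\mu)\chi(4-\mu)$ has the $2n$ simple zeros $\mu_j$ and $4-\mu_j$, at which $|\omega'|=4\rho_j$. On $[0,4]$ we have $\omega=O(n^2)$, and Markov's inequality gives $\omega'=O(n^4)$ and $\omega''=O(n^6)$. By Rolle's theorem, the gaps between the $\mu_j$ are at least a constant times $n^{-6}$.

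For a variation $\dot\w$, let $G(\mu)=\sum_k\dot w_k\,y_k(\mu)^2/w_k^2$. This polynomial has degree less than $2n$, and first order perturbation theory gives $G(\mu_j)=G(4-\mu_j)=\rho_j\dot\mu_j/\mu_j$. By Lagrange interpolation at the zeros of $\omega$, and by \eqref{Ostr},
\[
\max_{[0,4]}|G|\le2n\,\frac{\|\dot\bmu\|_\infty}{4\mu_1}\,\max_{[0,4]}|\omega'|=O(n^7)\|\dot\bmu\|_\infty .
\]
The numbers $-\dot w_k/w_k^2$ are the coefficients of $\cos2k\theta$ in $2G\sin^2\theta$. So the Jacobian of $\bmu$ at $\w^*$ has an inverse of $\infty$-norm $O(n^7)$.

By the gap estimate and Hadamard's second variation formula (see \cite[Lemma 3.2]{DEP}), the second derivative of $\bmu$ is $O(n^6)$ on a cube around $\w^*$ whose radius is a constant times $n^{-6}$. The contraction proof of the inverse function theorem then works on a cube of radius of order $n^{-13}$, and gives an inverse on a cube of radius of order $n^{-20}$.
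\end{proof}

\begin{proof}[Proof of Theorem \ref{Strong}]
We can assume $c\le1$. We reduce from numerical matching with target sums \cite[SP17]{GJ}. One is given integers $p_i,q_i,r_i\in[1,B]$, $i=1,\dots,m$, with $\sum p_i+\sum q_i=\sum r_i$, and asks whether they can be matched into triples with $p+q=r$. This is NP-complete for polynomially bounded $B$. Adding triples $(2B,2B,4B)$ does not change the answer, since their entries can only be matched among themselves. After doing so and renaming $B$, we can assume that $B$ is large and $m\ge B^{3/c}$.

Let $N=4m$, $\epsilon_i=i/(20m)$ and $\gamma=1/(C_1B^2)$, with $C_1$ a large integer constant. We prescribe the $3m$ \emph{fast} eigenvalues
\[
x_i=1+\tfrac{\gamma}{9}(r_i-\tfrac12+\epsilon_i),\qquad y_i=3+\gamma(p_i+\epsilon_i),\qquad z_i=6+\gamma(q_i+\epsilon_i).
\]
They are at least $\gamma/(180m)$ apart. At a triple within $\gamma/100$ of $(x_i,y_j,z_k)$ in each entry, the function $d$ differs from $\gamma(p_j+q_k-r_i+\frac12)$ by less than $\gamma/4$. By Lemma \ref{Four},
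\begin{equation}\label{Test}
\text{such a triple is realized on four vertices if and only if } p_j+q_k\ge r_i .
\end{equation}
Let $\delta=\min\{\frac12c_0m^{-20},\gamma/(400m)\}$. Use Lemma \ref{Slow} with $n=m-1$, and compute by bisection a rational vector $\bnu$ within $\delta$ of $\bmu(\w^*)$. We prescribe the $m-1$ \emph{slow} eigenvalues $\tau\nu_j$, with $\tau=N^{-25}$. All prescribed numbers can be given a common denominator $N^{O(1)}$. Multiplying by it gives the integers of the statement.

\smallskip\noindent{\bf A matching gives (a).}
Let $\bxi\in\R^{3m}$ range within $\delta$ of the fast values, and $\bnu'$ within $\delta$ of $\bnu$. The order of the entries of $\bxi$ stays fixed. Group them according to the matching. By \eqref{Test} they are realized by $m$ blocks of four vertices, whose direct sum we call $L_0$. Join consecutive blocks by edges with weights $4\tau\w'$, where $\bmu(\w')=\bnu'$, and call $L_1$ the contribution of these edges. Then $\|L_1\|=O(\tau)$, and the compression of $L_1$ to $\ker L_0$ is $\tau L(\w')$.

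The $3m$ largest eigenvalues of $L_0+L_1$ are $\bxi+O(\tau)$, by Weyl's inequality. For $\x\in\ker L_0$ and $\y\perp\ker L_0$,
\[
(\x+\y)^T(L_0+L_1)(\x+\y)\ge\x^TL_1\x-4\|L_1\|^2\|\x\|^2+\tfrac14\|\y\|^2 .
\]
By the min-max principle, the other positive eigenvalues are $\tau(\bnu'+O(\tau))$. So the continuous map that sends $(\bxi,\bnu')$ to the eigenvalues, with the slow ones divided by $\tau$, is within $O(\tau)<\delta$ of the identity in each component. By (C), it attains the prescribed values.

\smallskip\noindent{\bf Failure of (b) gives a matching.}
Suppose that a symmetric chain has the prescribed eigenvalues within relative error $N^{-c}\le B^{-3}\le\gamma/2000$. By \eqref{Ostr}, its $m-1$ smallest weights are $O(\tau N^2)$. Delete these edges. We get $m$ blocks, whose positive eigenvalues are within $\gamma/100$ of the fast values.

A symmetric chain on $s$ vertices has $\lambda_s/\lambda_2\ge\cot^2(\pi/2s)$, see \cite[Theorem 3.3]{DEP} and also \cite{FS}. For $s\ge5$ this exceeds $9$. So all blocks have at most four vertices, hence exactly four. For $s=4$ the bound exceeds $5$, so each block has an eigenvalue near $1$ and one near $6$. By counting, each block has exactly one eigenvalue near each of $1$, $3$ and $6$. Now \eqref{Test} gives $p_j+q_k\ge r_i$ in every block. Since the totals agree, these are equalities.
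\end{proof}

\section{Conclusions}\label{Concl}
A prescribed simple spectrum can always be obtained with asymmetric weights. We showed that, on every admissible family of bipartite graphs, it is NP-hard under Turing reductions to decide whether symmetric weights suffice, or to estimate even roughly the asymmetry needed. For chains, we also ruled out criteria of subexponential degree, carried the hardness over to the sign of the MSF, and showed that it persists at relative accuracy $N^{-c}$.

Some cases remain open. Point (ii) of Theorem \ref{Equiv} relies on bipartiteness, and we do not know whether the problem is hard on every bounded degree family with odd cycles. Hardness for data of polynomial size was proved only for chains. Finally, the agents in Theorem \ref{Sync} have dimension growing with $N$, so that result says nothing about a fixed oscillator.

\begin{thebibliography}{99}
\bibitem{BT} V. Blondel and J. N. Tsitsiklis, NP-hardness of some linear control design problems, \emph{SIAM J. Control Optim.} 35 (1997), 2118--2127.
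\bibitem{BC} A. Borobia and R. Canogar, The real nonnegative inverse eigenvalue problem is NP-hard, \emph{Linear Algebra Appl.} 522 (2017), 127--139.
\bibitem{CFGL} M. Catral, S. Fallat, H. Gupta and J. C.-H. Lin, The strong spectral property and the Jacobian method for weighted Laplacian matrices, arXiv:2602.18999.
\bibitem{Chaiken} S. Chaiken, A combinatorial proof of the all minors matrix tree theorem, \emph{SIAM J. Algebraic Discrete Methods} 3 (1982), 319--329.
\bibitem{CdV} Y. Colin de Verdi\`ere, Sur une hypoth\`ese de transversalit\'e d'Arnold, \emph{Comment. Math. Helv.} 63 (1988), 184--193.
\bibitem{CT} J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, \emph{Comm. Math. Phys.} 34 (1973), 251--270.
\bibitem{DEP} L. Dieci, C. Elia and A. Pugliese, On an inverse tridiagonal eigenvalue problem and its application to synchronization of network motion, arXiv:2408.01066.
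\bibitem{EJT} A. Erchenko, D. Jakobson and A. Tsypin, Flexibility of eigenvalues for graph Laplacians arising from genus 3 surfaces, arXiv:2604.26308.
\bibitem{FGL} S. Fallat, H. Gupta and J. C.-H. Lin, Inverse eigenvalue problem for Laplacian matrices of a graph, \emph{SIAM J. Matrix Anal. Appl.} 46 (2025), 1866--1886; arXiv:2411.00292.
\bibitem{FS} G. E. Forsythe and E. G. Straus, On best conditioned matrices, \emph{Proc. Amer. Math. Soc.} 6 (1955), 340--345.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.
\bibitem{Fu} M. Fu, Pole placement via static output feedback is NP-hard, \emph{IEEE Trans. Automat. Control} 49 (2004), 855--857.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.
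\bibitem{NM} T. Nishikawa and A. E. Motter, Synchronization is optimal in nondiagonalizable networks, \emph{Phys. Rev. E} 73 (2006), 065106.
\bibitem{PC} L. M. Pecora and T. L. Carroll, Master stability functions for synchronized coupled systems, \emph{Phys. Rev. Lett.} 80 (1998), 2109--2112.
\end{thebibliography}

\end{document}
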